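# How Much Can Function Values Beat Binary Search? Peakless Minimization on Chordal Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how few function evaluations can suffice to minimize peakless functions deterministically on a connected chordal graph. Each of the $n$ nodes may be the unique minimum, so algorithms that compare the endpoints of edges need $\log n$ comparisons. We show that function values can break this barrier, and we determine by how much. The least query complexity among chordal graphs with $n$ nodes is $(1+o(1))\log n/\log\log n$. Under a fixed bound $\omega\ge2$ on the clique number, it is $\log_\omega n+O(1)$. Under a large degree bound $\Delta$, and for $n$ large in terms of $\Delta$, it is the logarithm of $n$ to a base of order $\log\Delta/\log\log\Delta$. We also show that the largest factor by which values outperform edge comparisons on a chordal graph of degree at most $\Delta$ is $\Theta(\Delta/\log\Delta)$.

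**Keywords:** Graph function optimization · Graph convexity · Query complexity.

## 1 Introduction

We study what an algorithm gains from seeing the values of a convex function on a graph, as opposed to seeing only in which direction the function decreases. Our notion of convexity is that of Chepoi's *peakless functions* [4]. Sandrock, Lüderssen, Thiessen, and Gärtner [12] showed that these can be minimized with $O(\Delta\log n)$ evaluations on graphs with $n$ nodes and maximum degree $\Delta$, and that some trees require $\Omega(\frac{\Delta}{\log\Delta}\log n)$. They also showed that the chordal graphs are exactly those on which every node can be the unique minimum.

Their algorithm evaluates both endpoints of an edge and remembers only which one is smaller. On a chordal graph, no such algorithm can be faster than binary search. This raises two questions that, to our knowledge, have not been considered. Can values beat binary search when all $n$ nodes are possible answers? And how much can be lost on a given graph by comparing only along edges?

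Values can help for a simple reason. Evaluating a clique of size $k$ reveals one of $k!$ orders, and we construct a chordal graph in which each order points to a different branch. The main work is to find the limits of this effect. For deterministic algorithms on connected chordal graphs, our contributions are:

1. We determine the least query complexity among graphs with $n$ nodes and clique number at most $\omega$, up to an additive $2\lceil\log\omega\rceil$. Without a bound on $\omega$, it is the inverse factorial of $n$, up to an additive $O(\log\log n)$ (Theorem 1).
2. For large $\Delta$, and $n$ large in terms of $\Delta$, we show that the least query complexity among graphs of degree at most $\Delta$ lies between $\log_{11\lambda}n$ and $\log_{\lambda/3}n$, where $\lambda=\log\Delta/\log\log\Delta$ (Theorem 2).
3. We construct graphs on which $(2+o(1))\log n$ values suffice but $\Omega(\frac{\Delta}{\log\Delta}\log n)$ edge comparisons are necessary. We prove that this ratio is the largest possible, up to a constant (Theorem 3).

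## 2 Preliminaries

All graphs $G=(V,E)$ are finite, connected, and *chordal*, that is, they have no induced cycle of length at least four. Logarithms are binary unless a base is given. We write $u\sim v$ for adjacency, $N(v)$ and $N[v]$ for the open and closed neighborhoods, and $N_i[v]$ for the ball of radius $i$. Let $I(a,b)$ be the set of nodes on induced $a$–$b$ paths, endpoints included. The *cells of $v$* are the single nodes of $N[v]$ and the components of $G-N[v]$. A node is *simplicial* if its neighbors form a clique.

A function $f:V\to\mathbb R$ is *peakless* if every induced path $(u,v,w)$ satisfies $f(v)<\max(f(u),f(w))$ or $f(u)=f(v)=f(w)$. Algorithms are deterministic, know $G$, and must output a minimizer of an unknown peakless function. Let $Q(G)$ be the optimal worst-case number of function evaluations, which we call *queries*. Let $Q_{\mathrm e}(G)$ be the optimal worst-case number of *edge comparisons*, each of which returns the sign of $f(u)-f(v)$ for a chosen edge $\{u,v\}$.

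An injective function is peakless if and only if

**(P1)** the smaller neighbors of each node form a clique.

We call the list of nodes by increasing value a *peakless order*. These orders are the reversed perfect elimination orderings, and a graph has one if and only if it is chordal [9]. As no inner node of an induced path is a local maximum on that path, we also have:

**(P2)** Each inner node of an induced path is smaller than the larger endpoint. If the first step of the path goes up, then all steps do. In particular, this holds if the path starts at the minimum.

Our algorithms use only the relative order of values, which has two consequences. First, we may assume that $f$ is injective. Indeed, for a fixed injective peakless $\sigma$ and small $\varepsilon>0$, the function $f+\varepsilon\sigma$ is injective and peakless, so we can break ties by $\sigma$. We denote the minimum by $t$.

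Second, it suffices to construct examples with *at least* $n$ nodes. The first $n$ nodes of a peakless order induce a connected chordal subgraph. Each peakless order of this subgraph extends to the whole graph by appending the deleted nodes, so the algorithm carries over.

## 3 The Power of Function Values

We first describe what a single query can reveal. We then determine the least query complexity in terms of the clique number and of the degree. Finally, we compare values with edge comparisons.

### 3.1 The Possible Answers to a Query

A sequence of distinct nodes is *valid* if no term lies in $I(a,b)$ for two earlier terms $a,b$. By (P2), subsequences of peakless orders are valid. The converse follows from a theorem of Farber and Jamison [8]: in a chordal graph, every non-simplicial node lies on an induced path between two simplicial nodes.

**Lemma 1.** *Every nonempty valid sequence is a subsequence of a peakless order with the same first term.*

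*Proof.* We use induction on $|V|$, the case $|V|=1$ being trivial. If some simplicial node is missing from the sequence, call it $z$. Otherwise, let $z$ be the last term. It is simplicial by validity and the theorem above. It is not the first term, since there are at least two simplicial nodes. In both cases, apply induction to $G-z$ and append $z$. $\square$

Let $X=(x_1,\dots,x_m)$ be valid. We think of $X$ as the queried nodes, sorted by value. A node $t$ is a *candidate* for $X$ if some peakless order, called a *witness*, starts with $t$ and has $X$ as a subsequence. For a new node $v$ and a *slot* $j\in\{0,\dots,m\}$, let $X_j$ be obtained by inserting $v$ after the first $j$ terms. The slot *keeps* $t$ if $t$ is a candidate for $X_j$. The next lemma shows that few slots suffice to keep all candidates, however long $X$ is.

**Lemma 2.** *Let $G$ have clique number at most $\omega$. The slots $j$ with $X_j$ valid form a nonempty interval $[\alpha,\beta]$. The slots keeping a candidate $t$ form a nonempty subinterval $[\alpha(t),\beta(t)]$. Moreover:*

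- *(a) If $\alpha(t)>\alpha$, then $x_{\alpha(t)}\in I(t,v)$. If $\beta(t)<\beta$, then $v\in I(t,x_{\beta(t)+1})$.*
- *(b) The neighbors of $v$ in $\bigcup_{i\le\beta}I(v,x_i)$ form a clique.*
- *(c) The number $\beta(t)$ takes at most $\omega$ values, and it is the same for all candidates in one cell of $v$.*
- *(d) If $\alpha(t)>\alpha$ and $\beta(t)<\beta$, then $x_{\alpha(t)}\sim v$.*

*Proof.* Each condition for the validity of $X_j$ is an upper bound on $j$ (when $v$ is an inner node of the path) or a lower bound (when $v$ is an endpoint). Hence the valid slots form an interval, which is nonempty by Lemma 1. A valid slot $j$ keeps $t$ if and only if, for all $i$,
$$x_i\in I(t,v)\Rightarrow i\le j\qquad\text{and}\qquad v\in I(t,x_i)\Rightarrow i>j. \tag{1}$$
Necessity follows from (P2). For sufficiency, suppose first that $t\notin X_j$. Then $(t,X_j)$ is valid, because $(t,X)$ and $X_j$ are valid and (1) covers the triples containing both $t$ and $v$. If $t\in X_j$, then $t\in\{x_1,v\}$, and (1) makes $t$ the first term of $X_j$. In both cases Lemma 1 applies. So the slots keeping $t$ form an interval, which is nonempty because a witness places $v$ somewhere. Part (a) follows from (1).

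Put $S(x)=N(v)\cap I(v,x)$ and $P_j=\bigcup_{i\le j}S(x_i)$. If $x$ precedes $v$ in a peakless order, so does all of $S(x)$, by (P2). Applying (P1) to an extension of $X_\beta$ shows that $P_\beta$ is a clique. This is (b), and it gives $|P_\beta|\le\omega-1$. For $t\neq v$ we claim that
$$\beta(t)=\max\{j\le\beta: S(t)\cup P_j\text{ is a clique}\}. \tag{2}$$
The set is a clique for $j=\beta(t)$, since it precedes $v$ in a witness for $X_j$. If $\beta(t)<\beta$, then the two neighbors of $v$ on the path given by (a) are non-adjacent members of $S(t)\cup P_{\beta(t)+1}$. This proves (2).

By (2), $\beta(t)<\beta$ implies $P_{\beta(t)}\ne P_{\beta(t)+1}$. This also holds for $t=v$, where $\beta(t)=0$ and $P_0=\emptyset\neq P_1$. Thus $\beta(t)$ takes at most $\omega-1$ values other than $\beta$. If $x$ lies in a component $C$ of $G-N[v]$, then $S(x)$ consists of the nodes of $N(v)$ with a neighbor in $C$. So $S$ is constant on cells, and (c) follows from (2).

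For (d), let $x=x_{\alpha(t)}\in I(t,v)$ and suppose $x\not\sim v$. On an induced $t$–$v$ path through $x$, the part from $t$ to $x$ avoids $N[v]$. Hence $S(t)=S(x)\subseteq P_\beta$, and (2) gives $\beta(t)=\beta$, a contradiction. $\square$

We will run algorithms on artificial answers, assuming without loss of generality that they never repeat a query. The first query receives the value $0$. For each later query we choose a valid slot. We answer with the midpoint of the corresponding gap or, in an extreme slot, with the smallest value minus one or the largest value plus one.

The slots thus determine the run. By Lemma 1, the answers agree with some peakless function. If $t$ is still a candidate at the end, they agree with one whose unique minimum is $t$, so the algorithm must output $t$.

### 3.2 Least Query Complexity for a Given Clique Number

**Theorem 1.** *Let $n,\omega\ge2$, and let $q$ be the least integer with $\prod_{i=1}^q\min(i,\omega)\ge n$. Every chordal graph with $n$ nodes and clique number at most $\omega$ has $Q(G)\ge q$, and some such graph has*
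$$Q(G)\le q+2\lceil\log\min(\omega,q+1)\rceil .$$

*Proof.* For the lower bound, fix an optimal algorithm. Given a node $t$, answer every query with the slot $\beta(t)$. The algorithm then outputs $t$, so the $n$ runs are distinct. Given the first $i-1$ answers, the $i$-th query has $i$ slots, of which at most $\omega$ are used, by Lemma 2(c). Hence $n\le\prod_{i=1}^{Q(G)}\min(i,\omega)$.

For the upper bound, let $k=\min(q,\omega-1)$ and $h=q-k$. Start with a clique $K$ of size $k$, and add the nodes of an auxiliary rooted tree from the top down. Each new node $z$ is joined to an existing clique $B(z)$, its *base*. The root has base $K$, and every other tree node carries a *label*.

- A node $z$ of depth less than $h$ has one child for each $y\in B(z)\cup\{z\}$. This child has label $y$ and base $(B(z)\cup\{z\})\setminus\{y\}$.
- A node $z=z[\,]$ of depth $h$ has a descendant $z[y_1,\dots,y_i]$ for each nonempty sequence of distinct nodes of $B(z)$. Its parent is $z[y_1,\dots,y_{i-1}]$ and its label is $y_i$. Its base consists of its parent and $B(z)\setminus\{y_1,\dots,y_i\}$.

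The order of creation satisfies (P1), and bases have at most $k$ nodes. So the graph is chordal with clique number at most $\omega$. The tree has $(k+1)^h\,k!=\prod_{i=1}^q\min(i,\omega)\ge n$ leaves.

*Claim.* If the minimum $t$ lies in the subtree $D$ of a node $z'$ with label $y$, then $f(b)<f(y)$ for all $b\in B(z')$.

*Proof of Claim.* The base of a child either contains the parent or equals the parent's base. Induction from $t$ up to $z'$ therefore gives a $t$–$b$ path within $D\cup\{b\}$. Take a shortest one. All neighbors of $D$ outside $D$ lie in $B(z')$, whereas $y\notin D\cup B(z')$ and $y\sim b$. Appending $y$ thus gives an induced path, and (P2) applies. $\square$

The algorithm queries $K$ and starts at the root. At a node $z$ of depth less than $h$, it queries $z$ and moves to the child labeled by the largest node of $B(z)\cup\{z\}$. By the claim, no other child has $t$ in its subtree. After $k+h=q$ queries, it reaches a node $z$ of depth $h$ and knows the values on $B(z)$.

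Let $y_1,\dots,y_k$ list $B(z)$ by decreasing value. By the claim, either $t$ has been queried or it lies on the induced path
$$z[\,],\ z[y_1],\ \dots,\ z[y_1,\dots,y_k].$$
By (P2), binary search with two queries per step finds and evaluates the minimum of this path using $2\lceil\log(k+1)\rceil$ queries. The smallest queried node is $t$. $\square$

For fixed $\omega$, we have $q=\log_\omega n+O(1)$. So no tree beats binary search, while clique number three already allows $\log_3n+O(1)$ queries. Taking $\omega=n$ gives the following.

**Corollary 1.** *The least value of $Q(G)$ over chordal graphs with $n$ nodes is*
$$\min\{q:q!\ge n\}+O(\log\log n)=(1+o(1))\frac{\log n}{\log\log n}.$$

### 3.3 Least Query Complexity for a Given Degree

For maximum degree $\Delta$, Theorem 1 leaves open whether a query can shrink the search space by a factor close to $\Delta$. The best factor that can be sustained is exponentially smaller.

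**Theorem 2.** *Let $\Delta$ be sufficiently large and $\lambda=\log\Delta/\log\log\Delta$. Every chordal graph with $n$ nodes and maximum degree at most $\Delta$ has $Q(G)\ge\log_{11\lambda}n$. For every $n$ that is sufficiently large in terms of $\Delta$, some such graph has $Q(G)\le\log_{\lambda/3}n$.*

For the upper bound, we stack copies of a small graph. Let $H$ be chordal, with a *root* and $s\ge2$ other nodes called *exits*. The graph $H^{(L)}$ consists of $L$ levels of copies of $H$, with one copy on the first level. Each exit above the last level is joined by a bridge to the root of its own copy on the next level. This graph is chordal and has maximum degree at most $|H|$. Its number of nodes lies between $s^L$ and $2|H|s^{L-1}$.

**Lemma 3.** *Suppose that a procedure makes $c$ queries on $H$ and, using only their relative order, names an exit that is the minimum of $H$ whenever this minimum is an exit. Then $Q(H^{(L)})\le c(L-1)+2\lceil\log L\rceil+|H|$.*

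*Proof.* If $t$ lies below an exit of a copy, then this exit is the minimum of the copy, by (P2). Following the named exits therefore yields a chain of $L$ copies, one of which contains $t$. The smaller endpoint of a bridge lies on the side of $t$. So binary search over the bridges of the chain finds the right copy, and we query all of its nodes. $\square$

*Proof of Theorem 2.* For the upper bound, let $k$ be the largest integer with $4\,k!\le\Delta$, so $k=(1+o(1))\lambda$. Let $H$ be the graph from Theorem 1 with this $k$ and $h=0$. It has at most $k+e\,k!\le\Delta$ nodes. Its root is any node of $K$, and its exits are the $k!$ leaves of the auxiliary tree. By the claim, Lemma 3 applies with $c=k$. Taking $L=\lceil\log n/\log k!\rceil$ and using $k!\ge(k/e)^k$, we obtain
$$Q(G)\le\log_{k/e}n+O(\log\log n)+\Delta .$$
Since $k/e>\lambda/3$ for large $\Delta$, this is at most $\log_{\lambda/3}n$ for large $n$.

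For the lower bound, let $k$ now be the least integer with $k^k\ge\Delta^5$, so $k=(5+o(1))\lambda$. Fix an algorithm with $q=Q(G)$ queries. We prove $n\le(2k)^q$ by encoding each node $t$.

*The run of $t$.* Answer a query $v$ with slot $\beta$ if $\beta(t)=\beta$. Otherwise, use the largest $\alpha(t')$ among the candidates $t'$ in the cell of $v$ containing $t$. By Lemma 2(c), this slot keeps $t$ and depends on $t$ only through its cell. By Lemma 2(d), it is $\alpha$, $\beta$, or the position in $X$ of a neighbor of $v$.

Call a query $v$ *crowded* if $N[v]$ contains at least $k$ nodes queried so far, including $v$. If $v$ is not crowded, our rule uses at most $2+(k-2)=k$ slots.

*Marked queries.* Go through the crowded queries of the run in time order. *Select* $v$ if $N[v]$ is disjoint from the closed neighborhoods of all previously selected queries. For each selected $v$, *mark* the earliest query in $N[v]$. Call a query *covered* if it lies in $N_3[w]$ for a marked query $w$ made at the same time or earlier.

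If $v$ is selected, then all queries in $N[v]$ are covered. So there are at least $k$ times as many covered queries as marked ones. Moreover, each crowded query is within distance two of a selected query made no later. Hence every crowded query is covered.

*The code.* At a marked query $w$, record a node $t_w\in N_5[w]$. This is $t$ itself if $t\in N_5[w]$, and otherwise the node at distance five from $w$ on a shortest $w$–$t$ path. Since $|N_5[w]|\le\Delta^5\le k^k$, this takes $k$ symbols from an alphabet of size $k$. For each $u\in N_3[w]$ we have $N[u]\subseteq N_4[w]$, so $t_w$ and $t$ lie in the same cell of $u$. These records thus determine the answers to all covered queries. At each uncovered query, record the answer using one symbol.

We have written at most $q$ symbols, and we pad the word to length $q$. From this word and the set of marked times, we can replay the run, whose output is $t$. Hence $n\le2^qk^q\le(11\lambda)^q$. $\square$

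### 3.4 Values versus Edge Comparisons

By Theorem 2, values beat the bound $Q_{\mathrm e}(G)\ge\log n$ by a factor of only $O(\log\log\Delta)$. Their advantage over $Q_{\mathrm e}(G)$ itself can be much larger.

**Theorem 3.** *The following hold with absolute implied constants.*

1. *For each fixed $\Delta\ge7$, there are arbitrarily large chordal graphs of maximum degree at most $\Delta$ with $Q(G)\le(2+o(1))\log n$ and $Q_{\mathrm e}(G)=\Omega(\frac{\Delta}{\log\Delta}\log n)$.*
2. *For $\Delta\ge2$, every chordal graph of maximum degree at most $\Delta$ has $Q_{\mathrm e}(G)=O(\frac{\Delta}{\log\Delta}\,Q(G))$.*

To prove the second part, we simulate a value algorithm on artificial answers. These need not agree with the true function $f$. They only have to keep its minimum $t$ a candidate. The first lemma cheaply narrows the choice to two slots, and the second lets us make many such choices at once.

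**Lemma 4.** *Given a valid $X$ and a new node $v$, we can use $\lceil\log(\Delta+1)\rceil$ edge comparisons to find a slot $\gamma\in[\alpha,\beta]$ with the following property. If the minimum $t$ of $f$ is a candidate for $X$ and $\beta(t)<\beta$, then $\gamma$ keeps $t$.*

*Proof.* Let $i_1<\dots<i_r$ be the positions of the neighbors of $v$ in $(x_1,\dots,x_\beta)$, and put $i_0=0$. Call an index $a\in\{1,\dots,r\}$ *low* if $f(x_{i_a})<f(v)$, and *high* otherwise. Declare $0$ low and $r+1$ high. Bisection finds a low index $a$ such that $a+1$ is high; this does not require monotonicity. Put $\gamma=\max(\alpha,i_a)$.

Let $t$ be as in the statement. If $t=v$, then $a=0$ and $\gamma=\alpha=0$ keeps $t$. Otherwise, let $g$ be an injective peakless function whose order is a witness for $t$ and $X$.

Suppose $\gamma>\beta(t)$. Then $i_a>\beta(t)$, and we put $y=x_{i_a}$. By Lemma 2(a), an induced path from $t$ to $x_{\beta(t)+1}$ contains consecutive nodes $u,v,p$. Thus
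$$g(u)<g(p)\le g(x_{\beta(t)+1})\le g(y).$$
Under $f$, the distinct nodes $u$ and $y$ are smaller neighbors of $v$, so $u\sim y$. Hence $p\ne y$, and $p\sim y$ by Lemma 2(b). Under $g$, the node $y$ now has the non-adjacent smaller neighbors $u$ and $p$, contradicting (P1).

Suppose $\gamma<\alpha(t)$. By Lemma 2(a) and (d), $x=x_{\alpha(t)}$ is a neighbor of $v$ in $I(t,v)$. Hence $a<r$, and $y=x_{i_{a+1}}$ satisfies $g(y)\le g(x)$. Since $f(x)<f(v)<f(y)$, we have $y\ne x$. So $g(y)<g(x)$ and $x\ne t$. An induced $t$–$v$ path through $x$ therefore ends with three nodes $w,x,v$, where $w\ne y$ because $w\not\sim v$. By Lemma 2(b), $y\sim x$. Under $g$, both $w$ and $y$ are smaller neighbors of $x$, so $w\sim y$. Under $f$, the node $y$ now has the non-adjacent smaller neighbors $w$ and $v$, again contradicting (P1). $\square$

**Lemma 5.** *For any $W\subseteq V$, a total of $|W|+12\Delta$ edge comparisons suffices to find, for every $w\in W$, the cell of $w$ containing $t$.*

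*Proof.* If a node $a$ is smaller than all nodes of $N[w]$, then a shortest $t$–$a$ path avoids $N[w]$, by (P2). So $t$ lies in the same cell as $a$, and we say that $a$ *resolves* $w$.

Suppose two unresolved nodes $v,w\in W$ have distance at least five. On a shortest $v$–$w$ path, compare the nodes $a$ and $b$ at distances two and three from $v$. Assume $f(a)<f(b)$. Every $y\in N[w]$ can be reached from $b$ by a path that meets $N[a]$ only in $b$. So there is an induced path $(a,b,\dots,y)$, and $f(a)<f(y)$ by (P2). Thus $a$ resolves $w$. If $f(b)<f(a)$, then $b$ resolves $v$ in the same way. After at most $|W|$ comparisons, all unresolved nodes lie in one ball $N_4[v_0]$.

For $i=0,\dots,5$, find the minimum $v_{i+1}$ of $N[v_i]$. By (P1), this takes at most $2\Delta$ edge comparisons per step. We show by induction that $v_i$ is the minimum of $N_i[v_0]$. Let $y$ be the minimum of $N_{i+1}[v_0]$. A shortest $y$–$v_i$ path within $N_i[v_0]\cup\{y\}$ is induced. It has no inner node, since such a node would be smaller than $v_i$. Hence $y\in N[v_i]\subseteq N_{i+1}[v_0]$, and $y=v_{i+1}$.

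If $v_6=v_5$, then this node has no smaller neighbor and equals $t$. Otherwise, $v_6$ is smaller than all of $N_5[v_0]$ and resolves the remaining nodes. $\square$

*Proof of Theorem 3.* We start with part 2. Assume $n\ge2$, fix an optimal value algorithm, and let $b=\lceil\frac12\log\Delta\rceil$. We simulate $b$ queries per round while keeping $t$ a candidate.

From the current state, explore the next $b$ queries, branching at each one over the two valid slots $\beta$ and $\gamma$ of Lemma 4. The resulting tree contains fewer than $2^b\le2\sqrt\Delta$ queries, so building it costs $O(\sqrt\Delta\log\Delta)$ comparisons. Apply Lemma 5 to the nodes queried in the tree, and then walk down the tree. At each step we know the cell containing $t$, and hence $\beta(t)$, by Lemma 2(c). We take slot $\beta$ if $\beta(t)=\beta$, and slot $\gamma$ otherwise. This keeps $t$.

There are at most $\lceil Q(G)/b\rceil$ rounds of $O(\Delta)$ comparisons each, which proves the bound if $Q(G)\ge b$.

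If $Q(G)<b$, we build the first tree and omit Lemma 5. One of its at most $2\sqrt\Delta$ leaves outputs $t$. Given two distinct outputs $y,y'$, compare the first edge of a shortest $y$–$y'$ path. If it goes up, then $y'\neq t$, and otherwise $y\ne t$. The total cost is $O(\sqrt\Delta\log\Delta)=O(\Delta/\log\Delta)$.

*The construction for part 1.* Let $s$ be the largest power of two with $4s-1\le\Delta$. Take the node set $U$ of a complete binary tree with root $r$ and $s$ leaves, and join each node to all of its proper ancestors. Add a clique $K$ with one node $p_\ell$ per leaf $\ell$, and join all of $K$ to all of $U$. Finally, add for each leaf $\ell$ an exit $t_\ell$, joined to $K\setminus\{p_\ell\}$ and to all nodes on the tree path from $r$ to $\ell$.

This graph $H$ has $4s-1$ nodes and root $r$. Its *default order* lists $r$, then $K$, then the rest of $U$ by depth, and then the exits. It satisfies (P1), so $H$ is chordal. Let $G=H^{(L)}$, so that $s^L\le n\le8s^L$.

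*Values.* Suppose $t_\ell$ is the minimum of $H$. Let $u\ne r$ lie on the tree path to $\ell$, and let $u'$ be its sibling. The path $(t_\ell,u,p_\ell,u')$ is induced, so $f(u)<f(u')$. Repeatedly moving to the smaller child therefore finds $\ell$ with $2\log s$ queries. Lemma 3 gives $Q(G)\le2\log n+O(\log\log n)+\Delta$.

*Edge comparisons.* Let $\pi_\ell$ list $t_\ell$, then $N(t_\ell)$, and then the rest of $H$, using the default order within both groups. Compared with the default order, $\pi_\ell$ reverses only edges at $t_\ell$ and edges from $p_\ell$ to later nodes of $N(t_\ell)$. All affected nodes now have their smaller neighbors in the clique $N[t_\ell]$, so $\pi_\ell$ is peakless. Moreover, a reversed edge determines $\ell$. If it contains an exit, this is $t_\ell$. Otherwise, its earlier endpoint in the default order is $p_\ell$.

For each exit $t$ on the last level of $G$, define an order as follows. First list the copies on the chain from $t$ to the top, from the bottom up, each in the order $\pi_\ell$ of the exit leading to $t$. Then list all other copies from the top down, each in the default order. The larger endpoint of each bridge comes first in its copy, so this order is peakless. Its minimum is $t$.

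As in the lower bounds for trees [1, 12], the adversary descends one level at a time. It maintains a current copy with a set of *live* exits, initially the top copy with all of its exits. Consider the orders whose minimum is at or below a live exit. They all orient a given edge in the same way, except possibly for those belonging to one live exit. When this edge is compared, the adversary discards that exit, if there is one, and answers according to the others. Once a single exit remains, it moves to the copy below and makes all exits there live.

At least two minima remain possible until $L(s-1)$ exits have been discarded. Since $s>\Delta/8$, we get $Q_{\mathrm e}(G)\ge L(s-1)=\Omega(\frac{\Delta}{\log\Delta}\log n)$. $\square$

## 4 Related Work

Earlier work concerns either the search for a distinguished node or the orders that a chordal graph admits.

*Minimization and graph search.* The closest work is that of Sandrock et al. [12], who reduce peakless minimization to graph search with edge queries [6, 7]. Their lower bound concerns particular trees, whereas those in Theorems 1 and 2 hold for every chordal graph. Theorem 3 shows that the loss in their reduction cannot be avoided by choosing the compared edges differently. On paths, Kiefer's Fibonacci search [10] reuses old values and needs $\log_\varphi n+O(1)$ queries, where $\varphi$ is the golden ratio. Our first two theorems identify what replaces the base $\varphi$ on the most favorable chordal graphs. Binary search for the optimum also appears in the elicitation of single-peaked preferences [5]. In local search on graphs [3, 11], the function is arbitrary and any local minimum is accepted.

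*Elimination orderings.* Chepoi [4] relates peakless functions to totally convex sets. Lemma 1 is a reformulation of the convex geometry that Farber and Jamison [8] found in chordal graphs. Berendsohn [2] sorts an unknown perfect elimination ordering with an asymptotically optimal number of comparisons. Causal structure learning recovers the associated orientation by interventions [13]. Both problems ask for the whole order or orientation, while we ask for a single node.

## 5 Future Work

Our lower bounds choose their answers in response to a fixed deterministic algorithm. We do not know whether randomization changes the bases in Theorems 1 and 2.

Another question is whether the upper bound in Theorem 3 extends to graphs that are not chordal. There, ties are unavoidable and Lemma 1 is not available.

## 6 Conclusion

We determined how far function values can beat binary search in deterministic peakless minimization on chordal graphs. The largest graphs that $q$ queries can handle have $q^{(1+o(1))q}$ nodes. The best sustainable factor per query is exactly $\omega$ for clique number $\omega$, and of order $\log\Delta/\log\log\Delta$ for large degree $\Delta$. Restricting an algorithm to edge comparisons costs a factor of $\Theta(\Delta/\log\Delta)$ in the worst case.
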